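\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[a4paper,total={6.3in,8.6in}]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ham}{\mathcal{H}}
\newcommand{\rph}{\mathfrak{r}}
\newcommand{\xr}{\tilde{x}}
\newcommand{\xh}{\hat{x}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\colsp}{colsp}
\DeclareMathOperator{\dist}{dist}
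\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Worst-Case Energy Growth in Residual-Minimizing Model Reduction for Port-Hamiltonian Systems Based on Polynomial and Neural Network Ansatzes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much energy a reduced-order model of a port-Hamiltonian system can create if it minimizes the residual in the energy-weighted norm.
Separable approximation ansatzes are known to create none.
We show that this fails for polynomial ansatzes and for neural networks, and we determine the order of the worst case.
For normalized linear systems and polynomial ansatzes of degree $q\ge2$ in $r\ge3$ variables, the largest amplification of the state norm at time $t$ lies between two functions of the form $(1+ct/D)^D$ with $D=q^{\Theta(r)}$.
For networks with fixed hidden layers and an activation function such as tanh or ELU, the amplification is at most $\exp(C\sqrt t)$ for all weights.
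For $t\ge1$, two neurons with weights depending on $t$ attain $\exp(\sqrt t/6)$.
The full-order model in these lower bounds is one harmonic oscillator, padded with constant states.
The upper bounds do not depend on the full-order dimension.
They extend to nonlinear time-varying systems with linearly bounded right-hand side whose Hamiltonian and energy metric are uniformly equivalent to the squared Euclidean norm.

\vskip .3truecm
\noindent{\bf AMS(MOS) subject classification:} 03C64, 14P10, 34D20, 93B11
\end{abstract}

\section{Introduction}

Model order reduction for transport-dominated systems often relies on a nonlinear approximation ansatz $x\approx g(\xr)$, see \cite{HesPU26} for an overview.
Two common choices for $g$ are polynomials, in particular quadratic ones \cite{BarF22,GeeWW23,WedSP24}, and neural network decoders \cite{LeeC20}.
Once $g$ is fixed, a standard way of deriving a reduced-order model (ROM) is to choose the time derivative of $\xr$ such that the residual of the full-order model (FOM) is minimal.
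This is known as the Dirac--Frenkel principle, or as manifold or Neural Galerkin projection \cite{LeeC20,Lub08,WedSP24}.

For linear port-Hamiltonian (pH) systems, Schulze \cite{Sch23} has shown that residual minimization in a suitably weighted norm yields a pH model if the ansatz is separable, i.e., if $g(\alpha,p)=V(p)\alpha$.
The energy of the unforced ROM then cannot increase.
This is related to the classical fact that the Dirac--Frenkel principle for Schr\"odinger equations conserves the norm on manifolds which contain rays \cite[Ch.~II]{Lub08}, and it has been carried over to Neural Galerkin schemes in \cite{SchSBP23}.
For the larger class of factorizable ansatzes $g(\xr)=V(\xr)\xr$, which contains the polynomials without constant term, \cite[sec.~4.2]{Sch23} gives up residual minimization in order to keep the pH structure.
Neural network ansatzes are proposed there as a topic for future work.
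Other structure-preserving schemes also modify the dynamics, by adding constraints \cite{AndF22,SchSBP23} or by using an oblique projection \cite{GlaM26}.

These works leave open what happens to the energy if one keeps the minimal residual and drops separability.
The experiments in \cite{WedSP24} indicate that residual minimization has a stabilizing effect on quadratic manifolds.
However, the only general growth bound we are aware of is the exponential one which follows from Gr\"onwall's inequality.
We show that the worst case lies strictly between boundedness and exponential growth.
To summarize the results, we consider linear pH systems $\dot x=(J-R)x$ with $\norm{J-R}\le1$ and call $\norm{g(\xr(t))}/\norm{g(\xr(0))}$ the amplification of a ROM solution.

\begin{itemize}
\item For polynomial ansatzes of degree $q\ge2$ in $r\ge3$ variables, the amplification can be at least $(1+t/(6D))^D$ with $D=q^{\lfloor(r-1)/2\rfloor}$ on any prescribed bounded time interval, cf.~Theorem~\ref{thm:polyLower}.
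For $q\ge3$, a single ansatz achieves this for all $t\ge0$ with $D=(q-1)^{\lceil r/4\rceil}$.
These ansatzes are factorizable embeddings, so the structure preservation and boundedness results of \cite[sec.~4.3]{Sch23} do not extend to that class.
\item For every polynomial ansatz of degree $q\ge2$ in $r$ variables, the amplification is at most $(1+3t/D)^D$ with $D=q^{Cr}$ and an absolute constant $C$, cf.~Theorem~\ref{thm:polyUpper}.
\item For every family of $C^1$ ansatzes which is definable in an o-minimal structure, the amplification is at most $\exp(C\sqrt t)$, where $C$ depends only on the family, cf.~Theorem~\ref{thm:defUpper}.
This covers networks with fixed hidden layers, arbitrary weights, and tanh, logistic, softplus, or ELU activation.
\item For each of these activation functions and each $t\ge1$, some network with two neurons has amplification at least $\exp(\sqrt t/6)$ at time $t$, cf.~Theorem~\ref{thm:netLower}.
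\end{itemize}
The two upper bounds are proved for nonlinear time-varying pH systems satisfying Assumption~\ref{ass:FOM}.
The same four theorems also treat FOMs with a uniform damping rate $\delta>0$.
In this case the amplification is bounded in time, and for small $\delta$ its worst-case orders are $\delta^{-q^{\Theta(r)}}$ and $\exp(\Theta(1/\delta))$, respectively.

The upper bounds rest on a geometric observation: an ansatz of bounded complexity is close to a cone at all but a limited range of scales.
For one analytic set near one point, asymptotic conicality goes back to Whitney \cite{Whi65}.
To obtain a version which is uniform in the scale and in the coefficients, we follow a curve through the worst points of the ansatz.
This device is borrowed from the theory of gradient inequalities, where such a curve is called a talweg \cite{BolDLM10,DAcK05,Kur98}.
Our polynomial examples use chains of repeated powers, as in the lower bounds for the effective Nullstellensatz \cite{Bro87}, and the adjoint correction of output functionals \cite{PieG00}.

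Section~\ref{sec:setting} specifies the systems and ROMs, and section~\ref{sec:prelim} collects tools from real geometry.
The upper bounds are derived in section~\ref{sec:upper} and the matching examples are constructed in section~\ref{sec:examples}.
Section~\ref{sec:conclusion} discusses what remains open.

\paragraph*{Notation}
We write $\norm{\cdot}$ for the Euclidean and the spectral norm, $\norm{v}_S^2=v^\top Sv$, and $\colsp(A)$ for the column space of $A$.
The Jacobian of $g$ is $g'$.
The Lebesgue measure of $Y\subseteq\RR$ is $|Y|$, and single points count as intervals.
We identify $\CC$ with $\RR^2$.

\section{Problem Setting}
\label{sec:setting}

As in \cite{Sch23}, see also \cite{MehM19}, the FOM is a pH system
\begin{equation}
\label{eq:FOM}
E\dot x+\rph=(J-R)Qx+Bu,\qquad y=B^\top Qx,
\end{equation}
where $E,J,R,Q,\rph,B$ are continuous functions of $(t,x)\in\RR_{\ge0}\times\RR^n$ and $E,J,R,Q$ are square.
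The coefficients and the continuously differentiable Hamiltonian $\ham$ satisfy pointwise
\begin{equation}
\label{eq:pH}
J=-J^\top,\quad R=R^\top\ge0,\quad \nabla_x\ham=E^\top Qx,\quad \partial_t\ham=\rph^\top Qx.
\end{equation}

\begin{assumption}[Uniform bounds for the FOM]
\label{ass:FOM}
The matrix $S:=E^\top Q$ is pointwise symmetric, and there are $c_1,c_2,\lambda>0$ and $\delta\in[0,\lambda]$ such that for all $(t,x)$ we have
\begin{equation*}
c_1I_n\le S\le c_2I_n,\quad c_1\norm{x}^2\le2\ham\le c_2\norm{x}^2,\quad \norm{f}\le\lambda\norm{x},\quad x^\top Q^\top RQx\ge2\delta\ham,
\end{equation*}
where $f:=E^{-1}((J-R)Qx-\rph)$.
We set $\kappa:=c_2/c_1$.
\end{assumption}

The last inequality always holds with $\delta=0$.
The assumption covers all linear time-invariant pH systems with symmetric positive definite $E^\top Q$, as well as the semi-discretized wildland fire model of \cite[sec.~5.2]{Sch23}.
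If $S$ is constant, then passing to the state $S^{1/2}x$ yields $\kappa=1$.

Except in Remark~\ref{rem:input}, we set $u=0$.
Given an ansatz $g\in C^1(\RR^r,\RR^n)$, we call $\xr\in C^1([0,T],\RR^r)$ a \emph{ROM solution} if
\begin{equation}
\label{eq:ROM}
\dot{\xr}(t)\in\argmin_{\eta\in\RR^r}\norm{Eg'(\xr(t))\eta+\rph-(J-R)Q\xh(t)}_{E^{-\top}Q^\top}\quad\text{for all }t\in[0,T].
\end{equation}
Here $\xh:=g(\xr)$ is the reconstructed state and the coefficients are evaluated at $(t,\xh(t))$.
The weight is the one proposed in \cite[Thms.~4.1 and~4.7]{Sch23}.
We do not require $g(0)=0$ or that $g'$ has full rank.
Since $E^{-\top}Q^\top=E^{-\top}SE^{-1}$, condition \eqref{eq:ROM} is equivalent to
\begin{equation}
\label{eq:projected}
\dot{\xh}=\Pi f,
\end{equation}
where $\Pi$ is the $S$-orthogonal projection onto $\colsp(g'(\xr))$.

For a class $\calG$ of ansatzes, we define the \emph{worst-case amplification}
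\begin{equation*}
\Gamma(\calG,t):=\sup\frac{\norm{\xh(t)}}{\norm{\xh(0)}}.
\end{equation*}
The supremum is taken over all $g\in\calG$, all linear time-invariant pH systems $\dot x=(J-R)x$ of matching dimension with $\norm{J-R}\le1$, and all ROM solutions on $[0,t]$ with $\xh(0)\ne0$.
By \eqref{eq:projected} we always have $\Gamma(\calG,t)\le\eu^t$, and \cite[Thm.~4.7]{Sch23} gives $\Gamma(\calG,t)\le1$ for separable ansatzes.
Our task is to estimate $\Gamma$ for neural networks and for the class $\calP_{r,q}$ of all polynomial maps $\RR^r\to\RR^n$ of degree at most $q$, with arbitrary $n$.

\section{Preliminaries}
\label{sec:prelim}

We recall definable and semialgebraic sets in section~\ref{sec:definable}.
In section~\ref{sec:algebraic} we show that a bounded algebraic function can vary only on a limited range of scales.

\subsection{Definable Sets and Functions}
\label{sec:definable}

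An o-minimal structure on the real field is a collection of subsets of the spaces $\RR^k$, called \emph{definable}.
It contains the semialgebraic sets and is closed under Boolean operations, products, and projections, and its members in $\RR$ are the finite unions of intervals.
A function is definable if its graph is.
Sets described by first-order formulas in definable sets are definable, and definable sets are Borel sets.
We use the following consequence of $C^1$ cell decomposition, see \cite[Chs.~3 and~7]{Dri98}.

\begin{theorem}[Uniform monotonicity]
\label{thm:monotone}
Let $F$ be a real-valued definable function on a subset of $\RR^k\times\RR$.
Then there is a number $K_0$ such that, for every $w\in\RR^k$, the domain of $F(w,\cdot)$ is a disjoint union of at most $K_0$ points and open intervals, and $F(w,\cdot)$ is $C^1$ and monotone on each of the open intervals.
\end{theorem}

\begin{definition}[Definable family of ansatzes]
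\label{def:family}
Let $\varphi\colon W\times\RR^r\to\RR^N$ with $W\subseteq\RR^k$ be definable in an o-minimal structure, and let $\varphi(w,\cdot)$ be $C^1$ for every $w\in W$.
The \emph{definable family} $\calG(\varphi)$ consists of all ansatzes $g=V\varphi(w,\cdot)$ with $w\in W$, $V\in\RR^{n,N}$, and arbitrary $n$.
\end{definition}

The real field with the exponential function is o-minimal \cite{Wil96}, and the tanh, logistic, softplus, and standard ELU functions are $C^1$ and definable in it.
Hence all feedforward networks with one of these activation functions, fixed input and hidden layers, and an affine output layer of any size belong to one definable family.
Here $w$ collects the hidden weights and biases, and $\varphi$ is the last hidden layer with a constant entry appended.

For polynomials we need an effective statement.
We say that a set has \emph{complexity at most} $M\ge2$ if it is a Boolean combination of sign conditions on at most $M$ real polynomials of degree at most $M$.
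The following result is contained in \cite{Ren92} and \cite[Thm.~14.16]{BasPR06}.

\begin{theorem}[Effective quantifier elimination]
\label{thm:QE}
There is an absolute constant $C_0$ such that, if $X\subseteq\RR^k\times\RR^l$ has complexity at most $M$, then its projection onto $\RR^l$ has complexity at most $M^{C_0kl}$.
\end{theorem}

\subsection{Algebraic Functions of One Variable}
\label{sec:algebraic}

Let $p$ be a real polynomial of degree at most $d$ and let $Y\subseteq[-1,1]$ have positive measure.
The Remez inequality \cite[sec.~5.1]{BorE95} implies
\begin{equation}
\label{eq:Remez}
\max_{[-1,1]}|p|\le(8/|Y|)^d\sup_Y|p|.
\end{equation}

\begin{lemma}[Scales on which an algebraic function varies]
\label{lem:algebraic}
Let $U\subseteq\RR_{>0}$ be open and let $\psi\in C^1(U,[-1,1])$ satisfy $P(\rho,\psi(\rho))=0$ on $U$ for a real polynomial $P\ne0$ of degree at most $d$, where $d\ge1$.
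Then, for every $\epsilon\in(0,1]$,
\begin{equation*}
\bigl|\{\log\rho:\rho\in U,\ \rho|\psi'(\rho)|\ge\epsilon\}\bigr|\le16d^3\bigl(1+\log(1/\epsilon)\bigr).
\end{equation*}
\end{lemma}

\begin{proof}
We write $P(\rho,\eta)=\sum_{j=0}^d\rho^jp_j(\eta)$ and set $b_j:=\max_{[-1,1]}|p_j|$ and $L:=d\epsilon^{-d}$.
Let $U_0$ be the set of all $\rho\in U$ for which some index $j$ satisfies $b_j\rho^j\ge Lb_l\rho^l$ for all $l\ne j$.

If $\rho\in U\setminus U_0$ and $j$ maximizes $b_j\rho^j$, then $b_l\rho^l\le b_j\rho^j<Lb_l\rho^l$ for some $l\ne j$.
For each pair $(j,l)$, this confines $\log\rho$ to an interval of length at most $\log L$.
Thus $|\log(U\setminus U_0)|\le d(d+1)\log L$.

If $\rho\in U_0$ with index $j$, then $b_j>0$, and $P(\rho,\psi(\rho))=0$ yields $|p_j(\psi(\rho))|\le db_j/L=\epsilon^db_j$.
By \eqref{eq:Remez}, this confines $\psi(\rho)$ to a set of measure at most $8\epsilon$ which depends only on $j$.
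Moreover, $P(\cdot,\eta)$ is a nonzero polynomial for all but finitely many $\eta$, and $\psi$ attains each such value at most $d$ times.
The area formula therefore gives $\int_{U_0}|\psi'|\,\diff\rho\le8d(d+1)\epsilon$.
Hence the integral of $\diff\rho/\rho$ over $\{\rho\in U_0:\rho|\psi'(\rho)|\ge\epsilon\}$ is at most $8d(d+1)$.

The two contributions add up to $d(d+1)(8+\log d+d\log(1/\epsilon))$, which implies the claim.
\end{proof}

\section{Upper Bounds for the Energy Growth}
\label{sec:upper}

In section~\ref{sec:general} we bound the growth of ROM solutions by a quantity which depends only on the ansatz.
This quantity is estimated for definable families in section~\ref{sec:defUpper} and for polynomials in section~\ref{sec:polyUpper}.

\subsection{General Approximation Ansatz}
\label{sec:general}

For $a\in\RR^r$ with $g(a)\ne0$ and for $\theta>0$, we define
\begin{equation*}
\vartheta(a):=\frac{\dist(g(a),\colsp(g'(a)))}{\norm{g(a)}}\in[0,1],\qquad
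\Sigma_\theta(g):=\{\log\norm{g(a)}:g(a)\ne0,\ \vartheta(a)\ge\theta\}.
\end{equation*}
The function $\vartheta$ measures how far the ansatz is from a cone, and it vanishes for separable ansatzes.
The set $\Sigma_\theta(g)$ collects the logarithmic scales at which this defect reaches $\theta$ somewhere.
The next lemma states that a ROM solution can grow quickly only while it passes through these scales.

\begin{lemma}[Growth bound in terms of $\Sigma_\theta$]
\label{lem:growth}
Let Assumption~\ref{ass:FOM} hold, and let $\Sigma_\theta(g)$ have finite measure and be a union of at most $K$ intervals, where $K\ge1$.
Then every ROM solution satisfies
\begin{equation*}
\norm{\xh(t)}\le\kappa^K\exp\bigl(|\Sigma_\theta(g)|+\omega t\bigr)\norm{\xh(0)}\quad\text{with}\quad\omega:=\max\{\kappa\lambda\theta-\delta,0\}.
\end{equation*}
\end{lemma}

\begin{proof}
We first consider an interval $[t_1,t]$ on which $\xh$ does not vanish.
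From \eqref{eq:pH} we obtain $\partial_t\ham+\xh^\top Sf=-\xh^\top Q^\top RQ\xh$.
Since $\Pi$ is self-adjoint with respect to $S$, equation \eqref{eq:projected} yields
\begin{equation*}
\frac{\diff}{\diff t}\ham(t,\xh)=\partial_t\ham+\xh^\top S\Pi f=-\xh^\top Q^\top RQ\xh-(\xh-\Pi\xh)^\top Sf.
\end{equation*}
As $\Pi\xh$ is the best approximation in the $S$-norm, we have $\norm{\xh-\Pi\xh}_S\le\sqrt{c_2}\,\vartheta(\xr)\norm{\xh}$.
Together with $\norm{f}_S\le\sqrt{c_2}\,\lambda\norm{\xh}$, this shows that $h:=\frac12\log(2\ham(\cdot,\xh)/c_1)$ satisfies
\begin{equation}
\label{eq:h}
\dot h\le\kappa\lambda\vartheta(\xr)-\delta,\qquad \log\norm{\xh}\le h\le\log\norm{\xh}+\tfrac12\log\kappa.
\end{equation}
The set $\widehat\Sigma:=\Sigma_\theta(g)+[0,\frac12\log\kappa]$ has measure at most $|\Sigma_\theta(g)|+\frac K2\log\kappa$.
Whenever $h\notin\widehat\Sigma$, we have $\vartheta(\xr)<\theta$ and thus $\dot h\le\omega$.
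Let $\chi$ be the indicator function of $\RR\setminus\widehat\Sigma$.
The substitution rule gives
\begin{equation*}
h(t)-h(t_1)\le|\widehat\Sigma|+\int_{h(t_1)}^{h(t)}\chi(\eta)\,\diff\eta
=|\widehat\Sigma|+\int_{t_1}^t\chi(h(s))\dot h(s)\,\diff s\le|\widehat\Sigma|+\omega t.
\end{equation*}
By \eqref{eq:h} and $(K+1)/2\le K$, this is the asserted bound with $\xh(t_1)$ in place of $\xh(0)$.

Now let $\xh(t)\ne0$.
If $\xh$ had a zero in $[0,t)$, then letting $t_1$ decrease to the last zero would give $\xh(t)=0$.
Hence we may take $t_1=0$.
\end{proof}

\begin{remark}[Nonzero inputs]
\label{rem:input}
If $Bu$ is included in the residual, then the bound for $\dot h$ in \eqref{eq:h} gains the term $\kappa\norm{E^{-1}Bu}\eu^{-h}$.
Let $m:=\sqrt\kappa\norm{\xh(0)}+\kappa\int_0^t\norm{E^{-1}Bu}\,\diff s$.
If $\eu^{h(t)}>m>0$, we choose $t_1$ as the last time with $\eu^{h}=m$, and the integral of the new term over $[t_1,t]$ is at most $1$.
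Therefore all bounds of this section remain valid with $\norm{\xh(0)}$ replaced by $\eu m$.
\end{remark}

\subsection{Definable Approximation Ansatz}
\label{sec:defUpper}

To estimate $|\Sigma_\theta(g)|$, we select one point with defect at least $\theta$ on each relevant scale.
We use an explicit selection rule, so that its complexity can be controlled later.
For fixed $g$ and $\theta$ and for $\rho>0$, consider the closed set
\begin{equation*}
Z(\rho):=\bigl\{(a,v)\in\RR^{2r}:\norm{g(a)}=\rho,\ g'(a)^\top(g(a)-g'(a)v)=0,\ \norm{g(a)-g'(a)v}\ge\theta\rho\bigr\}.
\end{equation*}
The second condition says that $g'(a)v$ is the orthogonal projection of $g(a)$ onto $\colsp(g'(a))$.
Hence $\Omega:=\{\rho>0:Z(\rho)\ne\emptyset\}$ satisfies $\log\Omega=\Sigma_\theta(g)$.
Given $c\in\RR^{2r}$, let $\Omega_c$ be the set of all $\rho\in\Omega$ for which $Z(\rho)$ has exactly one point $(a(\rho),v(\rho))$ nearest to $c$.
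On $\Omega_c$ we define the unit vector $\psi(\rho):=g(a(\rho))/\rho$.

\begin{lemma}[A defect forces the selected curve to turn]
\label{lem:curve}
Let $g\in C^1(\RR^r,\RR^n)$ be definable and let $\theta>0$.
Then there are $c\in\RR^{2r}$ and an open set $U\subseteq\Omega_c$ such that $\Omega\setminus U$ is finite, $\psi$ is $C^1$ on $U$, and
\begin{equation}
\label{eq:turning}
\rho\norm{\psi'(\rho)}\ge\theta\quad\text{for all }\rho\in U.
\end{equation}
\end{lemma}

\begin{proof}
For $\rho\in\Omega$, the squared distance to $Z(\rho)$ is locally Lipschitz and thus differentiable at almost every $c$.
At such a point its gradient equals $2(c-z)$ for every nearest point $z$, so the nearest point is unique.
By Fubini's theorem there is a $c$ for which $\Omega\setminus\Omega_c$ has measure zero.
Being definable, this set is finite.
The map $\rho\mapsto a(\rho)$ is definable as well, and by Theorem~\ref{thm:monotone} it is $C^1$ on an open set $U\subseteq\Omega_c$ with finite complement in $\Omega_c$.
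Differentiating $\rho\psi(\rho)=g(a(\rho))$ shows that $\psi+\rho\psi'$ lies in $\colsp(g'(a(\rho)))$.
Consequently,
\begin{equation*}
\theta\le\vartheta(a(\rho))=\dist\bigl(\psi(\rho),\colsp(g'(a(\rho)))\bigr)\le\rho\norm{\psi'(\rho)}.\qedhere
\end{equation*}
\end{proof}

\begin{theorem}[Growth bound for a definable family]
\label{thm:defUpper}
For every definable family $\calG(\varphi)$ there is a constant $K$, depending only on $\varphi$, with the following property.
If the FOM satisfies Assumption~\ref{ass:FOM} and $g\in\calG(\varphi)$, then every ROM solution satisfies
\begin{equation*}
\norm{\xh(t)}\le\kappa^K\exp\bigl(2\sqrt{K\kappa\lambda t}\bigr)\norm{\xh(0)}.
\end{equation*}
If $\delta>0$, then also $\norm{\xh(t)}\le\kappa^K\exp(K\kappa\lambda/\delta)\norm{\xh(0)}$.
\end{theorem}

\begin{proof}
We claim that there is a $K\ge1$ such that, for all $g\in\calG(\varphi)$ and $\theta>0$, the set $\Sigma_\theta(g)$ is a union of at most $K$ intervals and
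\begin{equation}
\label{eq:weakL1}
|\Sigma_\theta(g)|\le K/\theta.
\end{equation}
The values of $g=V\varphi(w,\cdot)$ lie in $\colsp(V)$, which embeds isometrically into $\RR^N$.
Since linear isometries do not change $\Sigma_\theta(g)$, we may assume $n=N$ in the proof of the claim.

The set $\Omega$ and the components $\psi_1,\ldots,\psi_N$ depend definably on the finitely many parameters $(w,V,\theta,c)$.
By Theorem~\ref{thm:monotone}, there is a $K_0$ independent of these parameters such that $\Omega$ consists of at most $K_0$ intervals and each $\psi_j$ has at most $K_0$ monotone pieces.
We choose $c$ and $U$ as in Lemma~\ref{lem:curve}.
Since $|\psi_j|\le1$, inequality \eqref{eq:turning} yields
\begin{equation*}
\theta|\Sigma_\theta(g)|=\int_U\frac\theta\rho\,\diff\rho\le\sum_{j=1}^N\int_U|\psi_j'(\rho)|\,\diff\rho\le2NK_0,
\end{equation*}
which proves the claim.
The two bounds follow from Lemma~\ref{lem:growth} with $\theta=\sqrt{K/(\kappa\lambda t)}$ for $t>0$ and with $\theta=\delta/(\kappa\lambda)$, respectively.
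\end{proof}

We stress that only the ansatz has to be definable.
No such property is required of the FOM or of the ROM solution.

\subsection{Polynomial Approximation Ansatz}
\label{sec:polyUpper}

For polynomials, Lemma~\ref{lem:algebraic} allows us to replace the factor $1/\theta$ in \eqref{eq:weakL1} by its logarithm.

\begin{theorem}[Growth bound for polynomial ansatzes]
\label{thm:polyUpper}
There is an absolute constant $C$ with the following property.
Let $r\ge1$, $q\ge2$, and $D:=q^{Cr}$.
If the FOM satisfies Assumption~\ref{ass:FOM} and $g\in\calP_{r,q}$, then every ROM solution satisfies
\begin{equation*}
\norm{\xh(t)}\le\kappa^D\Bigl(1+\frac{3\kappa\lambda t}D\Bigr)^D\norm{\xh(0)}.
\end{equation*}
If $\delta>0$, then also $\norm{\xh(t)}\le\kappa^D(\eu\kappa\lambda/\delta)^D\norm{\xh(0)}$.
\end{theorem}

\begin{proof}
We set $K:=D/3$ and claim that, if $C$ is large enough, then for all $\theta\in(0,1]$ the set $\Sigma_\theta(g)$ is a union of at most $K$ intervals and
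\begin{equation}
\label{eq:logBound}
|\Sigma_\theta(g)|\le K\bigl(1+\log(1/\theta)\bigr).
\end{equation}
The values of $g$ span a space of dimension at most $(q+1)^r$, so we may assume $n\le(q+1)^r$ in the proof of the claim.
All constants hidden in the $O$-notation below are absolute.

We choose $c$ and $U$ as in Lemma~\ref{lem:curve}.
For $j=1,\ldots,n$, let
\begin{equation*}
X_j:=\bigl\{(\rho,m,\eta):\rho>0\text{ and some }(a,v)\in Z(\rho)\text{ has }\norm{(a,v)-c}^2=m,\ g_j(a)=\rho\eta\bigr\}.
\end{equation*}
After squaring the norms, all equations in this description can be merged into one sum of squares of degree at most $4q$.
Thus $X_j$ is the projection of a subset of $\RR^{2r}\times\RR^3$ which is described by three polynomials of degree at most $4q$.
By Theorem~\ref{thm:QE} and $q\ge2$, the set $X_j$ has complexity $q^{O(r)}$.
The same holds for its projection $\Omega$, which therefore consists of $q^{O(r)}$ intervals.

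Next we remove from $X_j$ all points $(\rho,m,\eta)$ for which there is a point $(\rho,m',\eta')\in X_j$ with $m'<m$, and we project the remainder onto the $(\rho,\eta)$-plane.
This takes two projections in dimension at most five, so the resulting set $G_j$ again has complexity $q^{O(r)}$.
Outside of finitely many vertical lines, $G_j$ is the graph of $\psi_j$, and in particular it has empty interior.
Let $P_j$ be the product of the nonzero polynomials in the description of $G_j$.
If $P_j$ did not vanish at a point of $G_j$, then all signs would be constant near this point, and it would be an interior point.
Hence $P_j(\rho,\psi_j(\rho))=0$ on $U$, where $P_j\ne0$ has degree at most $d=q^{O(r)}$.

By \eqref{eq:turning}, for each $\rho\in U$ there is a $j$ with $\rho|\psi_j'(\rho)|\ge\theta/\sqrt n$.
Lemma~\ref{lem:algebraic} now gives
\begin{equation*}
|\Sigma_\theta(g)|\le16nd^3\bigl(1+\log(\sqrt n/\theta)\bigr)\le16n^2d^3\bigl(1+\log(1/\theta)\bigr),
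\end{equation*}
and the claim follows.

It remains to apply Lemma~\ref{lem:growth}.
Let $\tau:=\kappa\lambda t/K$.
If $\tau\ge1$, we take $\theta=1/\tau$ and obtain an exponent of at most $K(2+\log\tau)\le3K\log(1+\tau)$.
If $\tau<1$, we use that $\Sigma_\theta(g)$ is empty for $\theta>1$ and let $\theta$ decrease to $1$.
This gives an exponent of at most $K\tau\le3K\log(1+\tau)$, and the first bound is proved.
The second one follows from \eqref{eq:logBound} with $\theta=\delta/(\kappa\lambda)\le1$.
\end{proof}

\section{Examples with Large Energy Growth}
\label{sec:examples}

We now construct examples which match the upper bounds.
Polynomial ansatzes are treated in section~\ref{sec:polyLower}, quadratic manifolds of the special form used in practice in section~\ref{sec:quadratic}, and neural networks in section~\ref{sec:netLower}.
Except in section~\ref{sec:quadratic}, the FOM in the theorems is
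\begin{equation}
\label{eq:oscillator}
\dot x=(J_n-\delta I_n)x,\qquad J_nx:=(-x_2,x_1,0,\ldots,0)^\top,\qquad \ham(x)=\tfrac12\norm{x}^2.
\end{equation}
For $\delta=0$ this is a lossless harmonic oscillator together with $n-2$ constant states, and $\norm{J_n}=1$.
We combine the first two coordinates into a complex number, on which $J_n$ acts as multiplication by $\iu$.
The ROM reads
\begin{equation}
\label{eq:normal}
g'(\xr)^\top g'(\xr)\dot{\xr}=g'(\xr)^\top(J_n-\delta I_n)g(\xr).
\end{equation}
By \eqref{eq:projected}, a diffeomorphic change of the reduced coordinates does not affect $\xh$.

We call $g$ \emph{regular} if it is injective, $g'$ has full column rank everywhere, and $g(0)=0$.
Then the mass matrix in \eqref{eq:normal} is positive definite, and $g$ is factorizable since $g(a)=\bigl(\int_0^1g'(sa)\,\diff s\bigr)a$.

\subsection{Polynomial Approximation Ansatz}
\label{sec:polyLower}

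We start with a curve of high degree.
Afterwards we make it an invariant curve of a ROM whose ansatz has low degree and few variables.

\begin{lemma}[A polynomial spiral]
\label{lem:spiral}
Let $D\ge2$ be an integer and let $\gamma(s):=s(s-\iu)^D$.
Consider \eqref{eq:normal} for the ansatz $\xi(s):=(\gamma(s),s)\in\RR^3$ and the initial value $s(0)=1$.
\begin{enumerate}[(i)]
\item If $\delta=0$, then the solution exists for all $t\ge0$ and satisfies
\begin{equation}
\label{eq:strict}
\frac{\diff}{\diff t}\Bigl(\frac{\norm{\xh(t)}}{\norm{\xh(0)}}\Bigr)^{1/D}>\frac1{6D}.
\end{equation}
\item If $0<\delta\le1/5$, then $\norm{\xh(t)}>(5\delta)^{-D}\norm{\xh(0)}$ for some $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\gamma'(s)=(s-\iu)^{D-1}((D+1)s-\iu)$ and $\operatorname{Re}(\overline{\gamma'}\,\iu\gamma)=Ds^2(s^2+1)^{D-1}$.
Multiplying \eqref{eq:normal} by $p:=(s^2+1)^{1-D}\in(0,1]$ yields
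\begin{equation}
\label{eq:spiral}
\bigl((D+1)^2s^2+1+p\bigr)\dot s=Ds^2-\delta s\bigl((D+1)s^2+1+p\bigr).
\end{equation}
Furthermore, $\norm{\xi(s)}^2=(s^2+1)^DF(s^2)$ with $F(\eta):=\eta(1+(\eta+1)^{-D})$, and $F'(\eta)\ge1-D2^{-D}>0$ for $\eta\ge1$.
Hence, for $s\ge1$, the function $\nu(s):=(\norm{\xi(s)}/\norm{\xi(1)})^{1/D}$ is the product of $\sqrt{(s^2+1)/2}$ and an increasing function which is at least $1$.
This implies $\nu(s)\ge s/\sqrt2$ and $\nu'(s)\ge1/2$ for $s\ge1$.

If $\delta=0$ and $s\ge1$, then \eqref{eq:spiral} gives
\begin{equation*}
\frac1{3D}<\frac D{(D+1)^2+2}\le\dot s\le1,
\end{equation*}
and (i) follows.
If $\delta>0$ and $1\le s\le1/(3\delta)$, then the right-hand side of \eqref{eq:spiral} is at least $s^2(D-(D+3)/3)>0$.
Thus the solution reaches $s=1/(3\delta)$, where $\nu\ge1/(3\sqrt2\,\delta)>1/(5\delta)$.
\end{proof}

\begin{theorem}[Lower bound for polynomial ansatzes]
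\label{thm:polyLower}
Consider the FOM \eqref{eq:oscillator} with $n=r+2$ and $\delta=0$, and the inequality
\begin{equation}
\label{eq:polyLower}
\norm{\xh(t)}\ge\Bigl(1+\frac t{6D}\Bigr)^D\norm{\xh(0)}>0.
\end{equation}
\begin{enumerate}[(i)]
\item Let $q\ge3$, $r\ge1$, and $D=(q-1)^{\lceil r/4\rceil}$.
Then there is a regular $g\in\calP_{r,q}$ such that the equilibrium $0$ of the ROM is unstable and some ROM solution satisfies \eqref{eq:polyLower} for all $t\ge0$.
\item Let $q\ge2$, $r\ge3$, and $D=q^{\lfloor(r-1)/2\rfloor}$.
Then for every $T>0$ there is a regular $g\in\calP_{r,q}$ such that some ROM solution satisfies \eqref{eq:polyLower} for all $t\in[0,T]$.
\end{enumerate}
If instead $0<\delta\le1/5$, then in both cases there are a regular $g\in\calP_{r,q}$ and a ROM solution with $\norm{\xh(t)}>(5\delta)^{-D}\norm{\xh(0)}>0$ for some $t$.
\end{theorem}

\begin{proof}
(i) Let $m:=q-1$ and $k:=\lceil r/4\rceil-1$, so that $D=m^{k+1}$ and $4k+1\le r$.
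We first assume $r=4k+1$ and use the reduced variables $s\in\RR$ and $z_1,\ldots,z_k,\mu_1,\ldots,\mu_k\in\CC$.
With $z_0:=s-\iu$ and $\mu_{k+1}:=s$, we define the Lagrange function
\begin{equation*}
\ell:=sz_k^m-\sum_{j=1}^k\mu_j(z_j-z_{j-1}^m).
\end{equation*}
It has degree $q$ and is holomorphic in $(z,\mu)$.
Let $b\in\CC^{2k}=\RR^{r-1}$ be the vector of its partial derivatives
\begin{equation*}
\partial_{\mu_j}\ell=z_{j-1}^m-z_j,\qquad \partial_{z_j}\ell=m\mu_{j+1}z_j^{m-1}-\mu_j,\qquad j=1,\ldots,k,
\end{equation*}
and set $g:=(\ell,s,b)\in\calP_{r,q}$.

Given $(s,b)$, we can solve successively for $z_1,\ldots,z_k$ and then for $\mu_k,\ldots,\mu_1$.
Hence $(s,z,\mu)\mapsto(s,b)$ is a polynomial bijection with polynomial inverse.
In the coordinates $(s,b)$, the ansatz is a graph $(\Phi(s,b),s,b)$.
At $b=0$ we have $z_j=z_{j-1}^m$ for all $j$, and $\ell$ is stationary with respect to $(z,\mu)$.
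Therefore
\begin{equation*}
\Phi(s,0)=\gamma(s),\qquad \partial_b\Phi(s,0)=0.
\end{equation*}
Consequently, at $b=0$ the Jacobian is block diagonal with blocks $\xi'(s)$ and $I_{r-1}$, and the last $r-1$ entries of $(J_n-\delta I_n)g$ vanish.
On the curve $b=0$, the ROM \eqref{eq:normal} thus reduces to $\dot b=0$ and \eqref{eq:spiral}.

If $r>4k+1$, we append the remaining variables to $b$, which changes none of these properties.
Since $\gamma(0)=0$, the ansatz vanishes at the point with $(s,b)=0$.
We translate the original variables so that this point becomes the origin, and then $g$ is regular.
Integrating \eqref{eq:strict} yields \eqref{eq:polyLower}, and Lemma~\ref{lem:spiral}(ii) yields the statement for $\delta>0$.
For $\delta=0$, equation \eqref{eq:spiral} gives $\dot s>0$ for all $s>0$, so the origin is unstable.

(ii) Let $k:=\lfloor(r-1)/2\rfloor$.
We use the variables $s\in\RR$ and $z_1,\ldots,z_k\in\CC$, and we treat a remaining variable as before.
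For $\epsilon>0$ we define
\begin{equation*}
g:=(sz_k,s,b),\qquad b_j:=(z_j-z_{j-1}^q)/\epsilon,\qquad z_0:=s-\iu.
\end{equation*}
In the coordinates $(s,b)$, this ansatz reads $(\Phi(s,\epsilon b),s,b)$, where the polynomial $\Phi$ does not depend on $\epsilon$ and satisfies $\Phi(s,0)=\gamma(s)$.
After a translation, $g\in\calP_{r,q}$ is regular.

In these coordinates the mass matrix is bounded from below by $I_r$, so the ROM vector field is smooth in $(s,b,\epsilon)$, including $\epsilon=0$.
For $\epsilon=0$, the solution starting at $(s,b)=(1,0)$ has $b=0$, and $s$ is as in Lemma~\ref{lem:spiral}.
As $\epsilon\to0$, the solutions with this initial value converge to it in $C^1([0,T])$, and so do the reconstructed states.
For small $\epsilon$, the strict inequality \eqref{eq:strict} therefore holds on $[0,T]$, which gives \eqref{eq:polyLower}.
The strict inequality in Lemma~\ref{lem:spiral}(ii) persists for the same reason.
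\end{proof}

The ROM in (i) has unbounded solutions.
It therefore admits no pH representation with a Hamiltonian equivalent to $\norm{\xr}^2$ or to $\norm{g(\xr)}^2$, even a time-dependent one.
We also note that $(1+t/(6D))^D\ge\eu^{t/7}$ for $0\le t\le D$.
By (ii), a quadratic ansatz with $41$ variables can thus sustain exponential growth up to $t=2^{20}$, although no polynomial ansatz can do so forever.

\subsection{Quadratic Manifolds}
\label{sec:quadratic}

The quadratic ansatz in Theorem~\ref{thm:polyLower}(ii) depends on $T$, and its linear and quadratic parts are not orthogonal to each other, as they are in \cite{GeeWW23,WedSP24}.
An exponentially large growth exponent occurs without these two features if the FOM may be time-varying, as in \cite[Thm.~4.7]{Sch23}.

\begin{theorem}[Lower bound for a fixed quadratic manifold]
\label{thm:quadratic}
For every $r\ge2$ there are an ansatz $g(a)=V_1a+V_2(a\otimes a)$ with $V_1^\top V_1=I_r$ and $V_1^\top V_2=0$ and a smooth, bounded, skew-symmetric matrix function $J$ such that the ROM of $\dot x=J(t)x$ has a solution with
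\begin{equation*}
\norm{\xh(t)}\ge(1+t)^{2^{r-1}-1}\quad\text{for all }t\ge0.
\end{equation*}
\end{theorem}

\begin{proof}
Let $k:=r-1$, $D:=2^k$, and $a=(a_0,\ldots,a_k)$.
We set $g(a):=(a,p_1(a),\ldots,p_k(a))$ with $p_j:=a_j^2-a_0a_{j+1}$ for $j<k$ and $p_k:=a_k^2$.
With $\tau:=1+t$, we define
\begin{equation*}
a_0:=\tau^{D-1},\qquad a_j:=\tau^{D-1-2^{j-1}},\qquad \mu_j:=2^{k-j}\tau^{2^j-D},\qquad j=1,\ldots,k,
\end{equation*}
and $\xh:=g(a)$.
Along this curve we have $p_j=0$ for $j<k$ and $p_k=\tau^{D-2}$.
Hence $\tau^{D-1}\le\norm{\xh}=O(\tau^{D-1})$ and $\norm{\dot{\xh}}=O(\tau^{D-2})$, with constants depending on $r$.

Using $2\mu_ja_j=\mu_{j-1}a_0$ for $j\ge2$, we compute
\begin{equation*}
b:=\sum_{j=1}^k\mu_j\nabla p_j(a)=\bigl(-(D-2)/\tau,\ D,\ 0,\ldots,0\bigr)^\top.
\end{equation*}
The vector $\nu:=(b,-\mu)$ is therefore bounded for $t\ge0$.
It is orthogonal to $\colsp(g'(a))$ and satisfies $\xh^\top\nu=\tau^{D-2}$.
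It follows that
\begin{equation*}
f:=\dot{\xh}-\frac{\xh^\top\dot{\xh}}{\xh^\top\nu}\,\nu
\end{equation*}
is orthogonal to $\xh$ and has norm $O(\tau^{D-1})$.
Thus $J:=(f\xh^\top-\xh f^\top)/\norm{\xh}^2$ is smooth, bounded, and skew-symmetric, and $J\xh=f$.
The residual $\dot{\xh}-J\xh$ is a multiple of $\nu$, so $a$ is a ROM solution.
\end{proof}

\subsection{Neural Network Ansatz}
\label{sec:netLower}

For networks we use a curve which spreads one bounded turn over a long range of scales.
We require that the activation function $\sigma\in C^1(\RR)$ satisfies
\begin{equation}
\label{eq:activation}
\sigma'>0\quad\text{and}\quad\lim_{s\to-\infty}\eu^{-\omega s}\sigma'(s)\in(0,\infty)\quad\text{for some }\omega>0.
\end{equation}
This holds for the tanh, logistic, softplus, and ELU functions.

\begin{theorem}[Lower bound for two neurons]
\label{thm:netLower}
Let $\sigma$ satisfy \eqref{eq:activation}, let $T\ge1$, and consider the FOM \eqref{eq:oscillator} with $n=2$ and $0\le\delta\le1/(40\sqrt T)$.
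Then there are a regular ansatz $g\colon\RR\to\RR^2$ of the form
\begin{equation*}
g_j(a)=v_j\bigl(\sigma(w_ja+b_j)-\sigma(b_j)\bigr),\qquad j=1,2,
\end{equation*}
and a ROM solution with $\norm{\xh(T)}\ge\exp(\sqrt T/6)\norm{\xh(0)}>0$.
\end{theorem}

\begin{proof}
Let $\epsilon:=T^{-1/2}\le1$, $w_1:=1$, and $w_2:=1+\epsilon$.
For the ansatz $\gamma(s):=(\eu^{w_1s},\eu^{w_2s})$, equation \eqref{eq:normal} reads
\begin{equation*}
\dot s=\frac\epsilon{\eu^{-\epsilon s}+(1+\epsilon)^2\eu^{\epsilon s}}-\delta\,\frac{\gamma^\top\gamma'}{\norm{\gamma'}^2}.
\end{equation*}
For $s\in[-1/\epsilon,0]$, the first denominator lies in $[2,5]$ and the last quotient lies in $[0,1]$.
Hence $\epsilon/5-\epsilon/40\le\dot s\le\epsilon/2$.
Since $\frac{\diff}{\diff s}\log\norm{\gamma}\ge1$, we obtain
\begin{equation}
\label{eq:netStrict}
0<\dot s<\epsilon\quad\text{and}\quad\frac{\diff}{\diff t}\log\norm{\xh}>\frac\epsilon6\qquad\text{whenever }s\in[-1/\epsilon,0].
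\end{equation}
The two rates in \eqref{eq:netStrict} are continuous functions of $\gamma(s)$ and $\gamma'(s)$.
Thus \eqref{eq:netStrict} also holds for every ansatz which is sufficiently close to $\gamma$ in $C^1([-1/\epsilon,0])$.
For such an ansatz, the solution starting at $s=-1/\epsilon$ stays in this interval until time $\epsilon^{-2}=T$, and its amplification at time $T$ is at least $\exp(\epsilon T/6)=\exp(\sqrt T/6)$.

It remains to approximate $\gamma$.
By rescaling the argument and the values of $\sigma$, we may assume that $\eu^{-s}\sigma'(s)\to1$ as $s\to-\infty$.
For $\beta>0$, the ansatz
\begin{equation*}
g_j(a):=\eu^{w_j\beta}\bigl(\sigma(w_j(a-2\beta))-\sigma(-2w_j\beta)\bigr)
\end{equation*}
is regular.
As $\beta\to\infty$, we have, uniformly for $s\in[-1/\epsilon,0]$,
\begin{equation*}
g_j'(\beta+s)=(1+o(1))w_j\eu^{w_js},\qquad
g_j(\beta+s)=\eu^{w_j\beta}\int_{-2w_j\beta}^{w_j(s-\beta)}\sigma'(\eta)\,\diff\eta=(1+o(1))\eu^{w_js}.
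\end{equation*}
Hence $g(\beta+\cdot)$ converges to $\gamma$ in $C^1([-1/\epsilon,0])$, and any sufficiently large $\beta$ proves the claim.
\end{proof}

For $0<\delta\le1/40$, the choice $T=(40\delta)^{-2}$ gives an amplification of at least $\exp(1/(240\delta))$.
The dependence on $\delta$ in Theorem~\ref{thm:defUpper} is therefore optimal up to the constant in the exponent.
For the worst-case amplification of section~\ref{sec:setting}, Theorems~\ref{thm:defUpper}, \ref{thm:polyUpper}, \ref{thm:polyLower}, and~\ref{thm:netLower} with $\kappa=\lambda=1$ and $\delta=0$ give the following two-sided estimates.

\begin{corollary}[Worst-case amplification]
\label{cor:Gamma}
\leavevmode
\begin{enumerate}[(i)]
\item Let $q\ge2$, $r\ge3$, $D_1:=q^{\lfloor(r-1)/2\rfloor}$, and $D_2:=q^{Cr}$ with $C$ as in Theorem~\ref{thm:polyUpper}.
Then
\begin{equation*}
\Bigl(1+\frac t{6D_1}\Bigr)^{D_1}\le\Gamma(\calP_{r,q},t)\le\Bigl(1+\frac{3t}{D_2}\Bigr)^{D_2}\quad\text{for all }t\ge0.
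\end{equation*}
\item Let $\mathcal N$ be the class of networks with one input, one hidden layer of fixed width at least two, an affine output layer, and tanh, logistic, softplus, or ELU activation.
Then there is a constant $C_{\mathcal N}$ with
\begin{equation*}
\exp(\sqrt t/6)\le\Gamma(\mathcal N,t)\le\exp(C_{\mathcal N}\sqrt t)\quad\text{for all }t\ge1.
\end{equation*}
\end{enumerate}
\end{corollary}

\begin{remark}[Definability and the weight cannot be dropped]
For the real analytic ansatz $g(s)=s\eu^{(1+\iu)s}$ and $\delta=0$, equation \eqref{eq:normal} becomes $\dot s=s^2/((1+s)^2+s^2)$.
The right-hand side is at least $1/5$ for $s\ge1$, so $s(0)=1$ leads to $\norm{\xh(t)}\ge\eu^{t/5}\norm{\xh(0)}$.
Exponential growth also returns if the weight in \eqref{eq:ROM} is omitted.
For $\dot x=J_2Qx$ with $Q=\diag(2,1)$ and the linear ansatz $g(a)=(a,a)$, minimizing the Euclidean norm of the residual gives $\dot a=a/2$.
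\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have determined how much of the stability theory for separable ansatzes in \cite{Sch23} survives if the same residual minimization is applied to polynomial ansatzes or neural networks.
A time-uniform bound on the amplification is lost already for a harmonic oscillator.
Under Assumption~\ref{ass:FOM}, however, the growth is always subexponential, with bounds that are uniform in the coefficients of the ansatz and in the full-order dimension.
The worst case is polynomial with exponent $q^{\Theta(r)}$ for polynomial ansatzes with $q\ge2$ and $r\ge3$, and it is of the form $\exp(\Theta(\sqrt t))$ for the networks in Corollary~\ref{cor:Gamma}.

Several questions remain open.
We have not determined the constant in the exponent $q^{\Theta(r)}$, and our proof gives no explicit dependence of the constant in Theorem~\ref{thm:defUpper} on the size of the network.
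For $q=2$, our example with an exponentially large exponent on an infinite time interval uses a time-varying FOM, and we do not know whether a time-invariant one exists.
Finally, all examples are constructed rather than trained, and time is continuous throughout.
It would be useful to estimate $\Sigma_\theta(g)$ for ansatzes fitted to snapshot data and to extend Lemma~\ref{lem:growth} to time-discrete residual minimization.

\end{document}
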